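\documentclass[letterpaper,10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf A short convergence proof of SQP for upper-$C^1$ functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Worst-case search for the $\mathcal H_\infty$ norm over a constrained parameter set leads to the minimization of an upper-$C^1$ function under $C^1$ constraints. Kassarian, Sanfedino, Alazard and Marrazza extended to this problem the convergence theorem for Han's sequential quadratic programming (SQP) algorithm, with arbitrary Clarke subgradients in place of gradients. This paper gives a short and elementary proof of their result. As in their work, the line search is exact up to summable errors, the matrices of the subproblems are bounded and uniformly positive definite, and the subproblems have multipliers bounded by the penalty parameter. Under these assumptions, every accumulation point is shown to be a Karush-Kuhn-Tucker (KKT) point. The proof needs neither the perturbation theory of quadratic programs nor the submonotonicity of subdifferentials. It also removes the original requirement that the linearized constraints be strictly feasible at the accumulation point.
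\end{abstract}

\section{Introduction}

A basic task in robust control is to find the values of the uncertain parameters $\delta$ that maximize a closed-loop norm $\|T_{zw}(s,\delta)\|_\infty$. This norm is not differentiable in general. However, where the closed loop is well posed and stable, its negative is upper-$C^1$~\cite{ADN}, that is, locally the minimum of a compact family of smooth functions~\cite{Spingarn}. When the parameters are coupled by nonlinear constraints, the search therefore takes the form:
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\underset{x}{\text{minimize}} & f(x)\\
\text{subject to} & c_i(x)\le 0\,,\quad 1\le i\le n
\end{array}
\end{equation}
where $f$ is upper-$C^1$ and the $c_i$ are continuously differentiable.

Several smooth algorithms are known to remain valid for objectives of this kind. A line search method is analyzed in~\cite{ADN} for parameters in a box, and the Frank-Wolfe algorithm in~\cite{Oliveira} for upper-$C^{1,\alpha}$ objectives on compact convex sets. Wang and Petra~\cite{WP1,WP2} study SQP methods under stronger regularity assumptions, with upper-$C^2$ objectives and constraints having Lipschitz gradients. For Problem~\eqref{eq:problem} itself, Kassarian, Sanfedino, Alazard and Marrazza~\cite[Proposition 3]{KSAM} extend the theorem of Han~\cite[Theorem 3.2]{Han}. Under uniform bounds on the matrices and multipliers of the subproblems, they show that an accumulation point $\bar x$ of SQP is a KKT point whenever
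\begin{equation}\label{eq:slater}
S^0(\bar x):=\{p:\ c_i(\bar x)+\nabla c_i(\bar x)^Tp<0\ \text{ for all } i\}\neq\emptyset\,.
\end{equation}

Their proof follows that of Han. It first establishes the convergence of the search directions along a subsequence, by combining~\eqref{eq:slater}, an adaptation of Daniel's perturbation theorem for quadratic programs~\cite{Daniel}, and Spingarn's submonotonicity theorem~\cite{Spingarn}. It then extracts a limit of the multipliers. Finally, it derives a contradiction from a descent property, which rests on the formula for the directional derivative of an upper-$C^1$ function and on a partition of the constraints by sign.\footnote{This description refers to the version of~\cite{KSAM} that states the two auxiliary results as Lemmas 1 and 2. A revision omits them from the main text and assumes the upper-$C^1$ property only on an open set. It keeps condition~\eqref{eq:slater} and still describes its proof as an adaptation of Han's; the appendix of that revision is not compared here. Proposition~\ref{prop:main} below contains the statements of both versions.}

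In this paper, the multipliers are used first. They are bounded by assumption, and the search direction is an explicit function of them, so that one can pass to the limit directly in the optimality conditions of the subproblem. The theorems of Daniel and Spingarn are then unnecessary, and so is condition~\eqref{eq:slater}. The descent property is needed at the limit point only, and is obtained from a single smooth branch of $f$, without any directional derivative formula or partition of the constraints. Apart from elementary calculus, the convergence proof cites only the local boundedness and the closed graph of the Clarke subdifferential, which hold for every locally Lipschitz function. The individual devices are classical and are credited in Remarks~\ref{rem:credit1} and~\ref{rem:credit2}; the contribution is to show that they suffice.

\section*{Notations}

Throughout, $\Omega\subset\mathbb R^m$ is open (for instance $\Omega=\mathbb R^m$), $f:\Omega\to\mathbb R$ is locally Lipschitz, and $c_1,\dots,c_n:\Omega\to\mathbb R$ are continuously differentiable. We write $a_+=\max(0,a)$, and $o(t)$ refers to $t\to0^+$. The Clarke subdifferential is
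\[
\partial f(x)=\{g:\ g^Td\le f^\circ(x,d)\ \text{ for all } d\}\,,\qquad
f^\circ(x,d)=\limsup_{y\to x,\ t\to0^+}\frac{f(y+td)-f(y)}{t}\,.
\]
We use the following standard property~\cite[Propositions 2.1.2 and 2.1.5]{Clarke90}:
\begin{itemize}
\item[(C)] If $x_k\to x\in\Omega$ and $g_k\in\partial f(x_k)$, then $(g_k)$ is bounded and its accumulation points belong to $\partial f(x)$.
\end{itemize}

\section{Minimization of upper-$C^1$ functions under constraints}

\subsection{Descent property of upper-$C^1$ functions}

\begin{defn}[Upper-$C^1$ functions~\cite{Spingarn}]\label{def:upper}
The function $f$ is upper-$C^1$ at $x$ if, for all $y$ in an open neighborhood $U$ of $x$,
\[
f(y)=\min_{s\in S}F(y,s)\,,
\]
where $S$ is compact, and $F$ and its gradient $\nabla F$ in the first variable are continuous on $U\times S$. An index $s$ is active at $y$ if $F(y,s)=f(y)$.
\end{defn}

This definition enters the convergence proof only through the next lemma.

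\begin{lem}[Selection of an active branch]\label{lem:branch}
Let $f$ be upper-$C^1$ at $x$, let $g\in\partial f(x)$ and $p\in\mathbb R^m$. Then some index $s$ active at $x$ satisfies $\nabla F(x,s)^Tp\le g^Tp$. Consequently:
\begin{equation}\label{eq:upper}
f(x+tp)\le F(x+tp,s)\le f(x)+t\,g^Tp+o(t)\,.
\end{equation}
\end{lem}

\begin{proof}
Take $y_j\to x$ and $t_j\to0^+$ realizing the upper limit $f^\circ(x,-p)$, and let $s_j$ be active at $y_j$. By the mean value theorem, there are points $z_j\to x$ such that:
\[
\frac{f(y_j-t_jp)-f(y_j)}{t_j}\le\frac{F(y_j-t_jp,s_j)-F(y_j,s_j)}{t_j}=-\nabla F(z_j,s_j)^Tp\,.
\]
Let $s$ be an accumulation point of $(s_j)$ in the compact set $S$. By continuity, $F(y_j,s_j)=f(y_j)$ gives $F(x,s)=f(x)$, and the inequality above gives $-g^Tp\le f^\circ(x,-p)\le-\nabla F(x,s)^Tp$. Expanding $F(\cdot,s)$ to first order at $x$ yields~\eqref{eq:upper}.
\end{proof}

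Given $x\in\Omega$, $g\in\partial f(x)$ and a symmetric positive definite matrix $H$, the SQP subproblem $Q(x,H,g)$ is to minimize $g^Tp+\frac12p^THp$ over the vectors $p$ that satisfy~\eqref{eq:feas} below. A KKT pair $(p,u)$ of this subproblem is a solution of:
\begin{subequations}\label{eq:kkt}
\begin{align}
g+Hp+\textstyle\sum_{i=1}^n u_i\nabla c_i(x)&=0\,,\label{eq:stat}\\
c_i(x)+\nabla c_i(x)^Tp&\le0\quad\text{for all } i\,,\label{eq:feas}\\
u_i\ge0\,,\qquad u_i\big(c_i(x)+\nabla c_i(x)^Tp\big)&=0\quad\text{for all } i\,.\label{eq:comp}
\end{align}
\end{subequations}
By strict convexity, all KKT pairs have the same $p$. With $p=0$, the system~\eqref{eq:kkt} is the KKT system of Problem~\eqref{eq:problem}: $x$ is a \emph{KKT point} of Problem~\eqref{eq:problem} if~\eqref{eq:kkt} holds with $p=0$ for some $g\in\partial f(x)$ and some $u$.

For $r>0$, progress is measured by the merit function of~\cite{Han}:
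\[
\theta_r(x)=f(x)+r\,v(x)\,,\qquad v(x)=\sum_{i=1}^n c_i(x)_+\,.
\]

\begin{prop}[Decrease of the merit function]\label{prop:descent}
Let $f$ be upper-$C^1$ at $x$ and $g\in\partial f(x)$. If $(p,u)$ satisfies~\eqref{eq:kkt} and $\|u\|_\infty\le r$, then:
\[
\theta_r(x+tp)\le\theta_r(x)-t\,p^THp+o(t)\,.
\]
\end{prop}

\begin{proof}
By~\eqref{eq:feas}, $c_i(x+tp)\le(1-t)c_i(x)+o(t)$. Taking positive parts and summing gives $v(x+tp)\le(1-t)v(x)+o(t)$. Together with~\eqref{eq:upper}, this yields:
\[
\theta_r(x+tp)\le\theta_r(x)+t\,\big(g^Tp-r\,v(x)\big)+o(t)\,.
\]
It remains to multiply~\eqref{eq:stat} by $p^T$ and to use~\eqref{eq:comp}:
\[
g^Tp+p^THp=-\sum_{i=1}^n u_i\nabla c_i(x)^Tp=\sum_{i=1}^n u_ic_i(x)\le r\,v(x)\,.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:credit1}
Lemma~\ref{lem:branch} is a weak form of the Danskin-Clarke formula for max functions~\cite[Theorem 2.1]{Clarke75}, and its proof is the usual mean value argument. Proposition~\ref{prop:descent} is the descent property of~\cite[Theorem 3.1]{Han}, which~\cite[Proposition 2.a)]{KSAM} extends to upper-$C^1$ functions. The reduction of the constraint violation by the factor $1-t$, which replaces their partition of the constraints, is a standard estimate; it appears for example in~\cite{WP1}.
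\end{rem}

\subsection{Convergence of SQP for upper-$C^1$ functions}

Algorithm~\ref{alg:sqp} is the method of~\cite{Han} in the subgradient form of~\cite{KSAM}. If $\Omega\neq\mathbb R^m$, the segments searched in Step~2 are understood to lie in $\Omega$. The symmetry of $H_k$ is not a restriction, since the subproblem and assumption (i) below depend only on its symmetric part.

\begin{algorithm}[ht]
\caption{SQP with arbitrary subgradients~\cite{Han,KSAM}}\label{alg:sqp}
\begin{algorithmic}
\State \textbf{Data}: $x_0\in\Omega$, $H_0$ symmetric positive definite, $r>0$, $\lambda_{max}>0$, and $\epsilon_k\ge0$ with $\sum_k\epsilon_k<\infty$.
\State \textbf{Step 1}: Choose $g_k\in\partial f(x_k)$ and let $p_k$ solve $Q(x_k,H_k,g_k)$. Terminate if $p_k=0$.
\State \textbf{Step 2}: Take $x_{k+1}=x_k+\lambda_kp_k$, with $\lambda_k\in[0,\lambda_{max}]$ such that:
\begin{equation}\label{eq:ls}
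\theta_r(x_{k+1})\le\theta_r(x_k+\lambda p_k)+\epsilon_k\quad\text{for all }\lambda\in[0,\lambda_{max}]\,.
\end{equation}
\State \textbf{Step 3}: Choose a symmetric positive definite $H_{k+1}$, increment $k$ and return to Step~1.
\end{algorithmic}
\end{algorithm}

The main result is~\cite[Proposition 3]{KSAM} with condition~\eqref{eq:slater} removed.

\begin{prop}[Accumulation points of SQP]\label{prop:main}
Consider a run of Algorithm~\ref{alg:sqp} such that:
\begin{itemize}
\item[(i)] for some $\alpha,\beta>0$, one has $\alpha\|d\|^2\le d^TH_kd\le\beta\|d\|^2$ for all $k$ and all $d\in\mathbb R^m$;
\item[(ii)] every subproblem $Q(x_k,H_k,g_k)$ has a KKT pair $(p_k,u_k)$ with $\|u_k\|_\infty\le r$.
\end{itemize}
If the run terminates, its last iterate is a KKT point of Problem~\eqref{eq:problem}. Otherwise, every accumulation point $\bar x\in\Omega$ of $(x_k)$ at which $f$ is upper-$C^1$ is a KKT point of Problem~\eqref{eq:problem}.
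\end{prop}

\begin{proof}
At termination, \eqref{eq:kkt} holds with $p=0$, which is the first claim. Otherwise, let $x_k\to\bar x$ along an infinite set of indices $J$.

\smallskip
\noindent 1) \emph{Limit of the KKT system.} Along $J$, the sequences $(g_k)$, $(H_k)$ and $(u_k)$ are bounded, by (C), (i) and (ii). After shrinking $J$, they converge to $\bar g\in\partial f(\bar x)$, to $\bar H\succeq\alpha I$, and to $\bar u$ with $\|\bar u\|_\infty\le r$. By~\eqref{eq:stat},
\begin{equation}\label{eq:explicit}
p_k=-H_k^{-1}\Big(g_k+\sum_{i=1}^n u_{k,i}\nabla c_i(x_k)\Big)\,,
\end{equation}
so $(p_k)$ also converges along $J$, say to $\bar p$. By continuity, $(\bar x,\bar H,\bar g,\bar p,\bar u)$ satisfies~\eqref{eq:kkt}. It remains to show that $\bar p=0$.

\smallskip
\noindent 2) \emph{Limit of the line search.} Fix $t\in(0,\lambda_{max}]$ small enough that $\bar x+t\bar p\in\Omega$. For $\ell>k$, apply~\eqref{eq:ls} with $\lambda=t$ at iteration $k$, and with $\lambda=0$ at iterations $k+1,\dots,\ell-1$:
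\[
\theta_r(x_\ell)\le\theta_r(x_k+tp_k)+\sum_{j\ge k}\epsilon_j\,.
\]
Let $\ell\to\infty$ and then $k\to\infty$, both in $J$. The continuity of $\theta_r$, followed by Proposition~\ref{prop:descent} at $\bar x$, gives:
\[
0\le\theta_r(\bar x+t\bar p)-\theta_r(\bar x)\le-t\,\alpha\|\bar p\|^2+o(t)\,.
\]
Dividing by $t$ and letting $t\to0^+$ shows that $\bar p=0$.
\end{proof}

As in~\cite{KSAM}, the conclusion is that at least one subgradient at $\bar x$ satisfies the KKT conditions.

\begin{rem}\label{rem:credit2}
The summation of the errors $\epsilon_j$ in part 2) is the argument of~\cite{Han}, also used in~\cite{KSAM}, written directly instead of by contradiction. The main saving is in part 1), where the identity~\eqref{eq:explicit} replaces both~\cite[Lemmas 1 and 2]{KSAM} and the theorems on which they rest. Taking limits in the optimality conditions of a subproblem with bounded multipliers is a familiar device for smooth linearization methods, cf.\ e.g.~\cite[Chapter 4]{Bertsekas}.
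\end{rem}

\begin{rem}
The removal of~\eqref{eq:slater} matters for equality constraints, which~\cite{KSAM} proposes to write as pairs of inequalities. The linearizations of $h\le0$ and $-h\le0$ cannot both hold strictly, so that $S^0(\bar x)$ is then empty at every point. Proposition~\ref{prop:main} still applies: a multiplier $\mu$ of the linearized equality gives the multipliers $\mu_+$ and $(-\mu)_+$ for the pair, and these satisfy the bound in (ii) as soon as $|\mu|\le r$.
\end{rem}

\section{Conclusion}

This paper gave an elementary proof of the SQP convergence theorem of~\cite{KSAM} for upper-$C^1$ objectives and $C^1$ constraints. Under assumptions (i) and (ii), the optimality conditions of the subproblem pass to the limit. The line search prevents the limit direction from decreasing the merit function, while one smooth branch of the objective shows that it would do so unless it is zero. Strict feasibility of the linearized constraints plays no role, so that the result also covers equality constraints.

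\appendix

\section{Optimality at a local minimum}

Lemma~\ref{lem:branch} also gives the companion result~\cite[Proposition 2.b)]{KSAM}, which is not needed above. A vector $d$ is \emph{tangent} at a feasible point $x$ if $d=\lim_j(y_j-x)/t_j$ with $y_j$ feasible and $t_j\to0^+$. Guignard's constraint qualification, which is implied by Abadie's, requires the cone
\[
L=\{d:\ \nabla c_i(x)^Td\le0\ \text{ whenever } c_i(x)=0\}
\]
to be the closed convex hull of the tangent vectors.

\begin{prop}[KKT conditions for every subgradient]
Let $x$ be a local minimizer of Problem~\eqref{eq:problem} at which $f$ is upper-$C^1$ and Guignard's constraint qualification holds. Then, for every $g\in\partial f(x)$, there exists $u$ such that~\eqref{eq:kkt} holds with $p=0$.
\end{prop}

\begin{proof}
Let $d=\lim_j(y_j-x)/t_j$ be tangent, and let $s$ be given by Lemma~\ref{lem:branch} for $g$ and $d$. For large $j$, we have $F(y_j,s)\ge f(y_j)\ge f(x)=F(x,s)$, hence $g^Td\ge\nabla F(x,s)^Td\ge0$. By linearity and continuity, $g^Td\ge0$ on all of $L$. By Farkas' lemma, $-g$ is then a nonnegative combination of the gradients $\nabla c_i(x)$ for which $c_i(x)=0$.
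\end{proof}

\end{document}
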